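\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}[1]{\mathbf{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Two Scalars per Unknown: Limits of Linear Time-Invariant\\
Least Squares Solvers over Anonymous Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many real numbers each node of a directed network must store and broadcast in order to solve a least squares problem in $m$ unknowns. We consider all linear time-invariant protocols whose coefficients at a node are determined by a neighborhood of fixed radius, without node identifiers. We first construct a network with $O(m^2)$ nodes on which every exact solver of this kind needs $2m$ state variables and messages of length $2m$, even if it is designed for that network alone. The solver of Yang, George, Qin, Yi and Wu is therefore optimal in this class on both counts. We then determine what smaller protocols can do. With $w<2m$ state or message variables, the best worst-case error tends, as the network size grows, to the error made by discarding all but $\lfloor w/2\rfloor$ of the unknowns. In particular, in the spectral norm, a protocol that is one scalar short is asymptotically no better than the estimate zero.
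\end{abstract}

\section{Introduction}

In a network linear equation, every node knows one equation in a common unknown $\B y\in\R^m$, and all nodes must find the solution by communicating with their neighbors. If the equations are consistent, it is enough to store and broadcast one vector in $\R^m$, even over directed graphs \citep{Mou15}. Least squares solutions of inconsistent equations can also be found by broadcasting one vector if the graph is undirected \citep{Shi15}. For strongly convex local costs, one broadcast vector suffices on weight-balanced digraphs as well \citep{Kia15}. \citet{Liu17} pointed out the absence of an exponentially convergent one-vector least squares solver for time-varying directed graphs.

For fixed strongly connected digraphs, \citet{Yang20} gave a linear time-invariant solver based on the push-pull method \citep{Du18,Xin18,Pu18}. It needs only local degree information, but it stores and broadcasts two vectors, as does the earlier averaging method of \citet{Cai12}. It is natural to ask how much of the second vector can be saved. A node holding one equation has a gradient that moves along a single line, and a solver may mix coordinates using matrices that depend on the equations. One might therefore hope for a total between $m$ and $2m$.

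The impossibility results known to us do not answer this question. \citet{Hendrickx15} showed that anonymous broadcasting nodes cannot compute averages without information such as their out-degrees, which is available here. The closest result is Corollary~6 of \citet{Sundararajan19}, which excludes first-order methods with a single state vector; see also the decomposition of \citet{VanScoy22}. That corollary concerns methods that apply the same scalar coefficients to every coordinate. It does not cover data-dependent matrices, with which one state vector suffices on undirected graphs when the local Hessians are positive definite \citep{Lu12}. It also gives no bound on message length or on approximate solutions.

We consider linear time-invariant protocols with arbitrary matrix coefficients that depend on a neighborhood of radius $R$, and prove the following.
\begin{itemize}
\item First, there is one network with $O(m(m+R))$ nodes on which every exact solver needs $2m$ state variables and messages of length $2m$. Each bound holds even when the other resource is unlimited. The solver of \citet{Yang20} attains both.
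\item Second, if either resource is limited to $w<2m$, then on a network of size polynomial in $m$, $R$ and $1/\varepsilon$ the error is at least $1-\varepsilon$ times that of solving for only $\lfloor w/2\rfloor$ unknowns. This gives the limiting minimax error exactly, for every $w$ and every Schatten norm.
\end{itemize}

The proofs build on three known ideas: indistinguishable nodes in anonymous networks \citep{Angluin80}, necessary conditions on transfer functions \citep{Sundararajan19}, and partial realization \citep{Gragg83}. The new ingredient is a network in which the same $w\times w$ matrix has to average estimates and to add up data. The two tasks require disjoint parts of its spectrum.

Section~\ref{sec-prob} defines the protocols. Section~\ref{sec-exact} treats exact solvers and Section~\ref{sec-approx} approximate ones. Section~\ref{sec-examples} works through two examples, and Section~\ref{sec-conclusion} concludes. The proofs are in the appendices.

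\section{Problem Formulation}\label{sec-prob}

Let $\mathcal G$ be a directed graph on $N$ nodes without self-loops. Let $\mathcal N_i$ be the set of in-neighbors of node $i$, and let $d_i^{\rm in}$ and $d_i^{\rm out}$ be its degrees. Node $i$ holds the equation $\B h_i^\top\B y=z_i$. Let $\B H\in\R^{N\times m}$ have rows $\B h_i^\top$ and let $\B z=[z_1\ \dots\ z_N]^\top$. We call $(\mathcal G,\B H)$ a \emph{network}.

\begin{assumption}\label{ass-net}
The graph $\mathcal G$ is strongly connected, $\rank\B H=m$, and $\|\B h_i\|\le1$ for all $i$.
\end{assumption}

The least squares solution is $\B y^*=\B H^\dagger\B z$, where $\B H^\dagger=(\B H^\top\B H)^{-1}\B H^\top$.

In a \emph{protocol}, node $i$ keeps a state $\bm\xi_i(t)\in\R^d$, broadcasts a message $\bm\mu_i(t)\in\R^k$, and forms an estimate $\B x_i(t)\in\R^m$ according to
\begin{subequations}\label{protocol}
\begin{align}
\bm\xi_i(t+1)&=\B A_i\bm\xi_i(t)+\sum_{j\in\mathcal N_i}\B B_{ij}\bm\mu_j(t)+\B b_i^1z_i,\qquad \bm\xi_i(0)=\B b_i^0z_i,\\
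\bm\mu_i(t)&=\B C_i\bm\xi_i(t)+\B b_i^2z_i,\\
\B x_i(t)&=\B D_i\bm\xi_i(t)+\sum_{j\in\mathcal N_i}\B E_{ij}\bm\mu_j(t)+\B b_i^3z_i .
\end{align}
\end{subequations}
Here $d,k\ge1$. Storage of $z_i$ and of the coefficients is not counted. The \emph{width} of the protocol is
\[
w=\min\{d,k\}.
\]

Fix an integer $R\ge0$. Label each node $j$ by $(\B h_j,d_j^{\rm in},d_j^{\rm out})$. The \emph{type} $\tau_i$ of node $i$ is the isomorphism class of the labeled digraph, rooted at $i$, induced by the nodes within distance $R$ of $i$. Distances ignore edge directions.

\begin{assumption}\label{ass-local}
The coefficients in \eqref{protocol} with subscript $i$ are functions of $\tau_i$. Those with subscript $ij$ are functions of $(\tau_i,\tau_j)$.
\end{assumption}

These functions are arbitrary. In the lower bounds they may be chosen with full knowledge of $\mathcal G$ and $\B H$, so global tuning of step-sizes, momenta or preconditioners is allowed. We do not require the states to stay bounded.

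By linearity, $\B x_i(t)=\B K_i(t)\B z$ for some $m\times N$ matrix $\B K_i(t)$. The protocol is \emph{exact} on a network if $\B K_i(t)\to\B H^\dagger$ for every $i$. More generally, its \emph{error} is
\begin{equation}\label{error}
\mathcal E_p=\limsup_{t\to\infty}\ \max_i\ \big\|\B H\big(\B K_i(t)-\B H^\dagger\big)\big\|_p ,
\end{equation}
where $\|\cdot\|_p$, $1\le p\le\infty$, is the Schatten norm, that is, the $\ell^p$ norm of the singular values. Matrix norms without a subscript are spectral norms.

For $p=\infty$, the norm in \eqref{error} is the largest value of $\|\B H(\B x_i-\B y^*)\|/\|\B z\|$. For $p=2$, its square is the mean of the excess residual $\|\B z-\B H\B x_i\|^2-\|\B z-\B H\B y^*\|^2$ for a standard Gaussian $\B z$. The estimate $\B x_i\equiv\B0$ has $\mathcal E_p=m^{1/p}$.

\section{Exact Solvers}\label{sec-exact}

\subsection{Upper Bound}

For $j\in\mathcal N_i\cup\{i\}$ put $p_{ij}=1/(1+d_i^{\rm in})$ and $q_{ij}=1/(1+d_j^{\rm out})$, and let all other weights be zero. Write $\B g_i(t)=\B h_i(\B h_i^\top\B x_i(t)-z_i)$. The solver of \citet{Yang20} is
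\begin{subequations}\label{pushpull}
\begin{align}
\B x_i(t+1)&=\sum_j p_{ij}\B x_j(t)-\alpha\B v_i(t),\\
\B v_i(t+1)&=\sum_j q_{ij}\B v_j(t)+\B g_i(t+1)-\B g_i(t),
\end{align}
\end{subequations}
which we start from $\B x_i(0)=\B0$ and $\B v_i(0)=\B g_i(0)$. Taking $(\B x_i,\B v_i)$ as both state and message gives a protocol with $d=k=2m$ that satisfies Assumption~\ref{ass-local} for every $R$.

Those authors prove convergence on each network for sufficiently small $\alpha$. We need a step-size that does not depend on $\B H$, and Appendix~\ref{app-upper} supplies it.

\begin{proposition}\label{prop-upper}
For every $N$ there is an $\alpha>0$ such that \eqref{pushpull} is exact on all networks with at most $N$ nodes that satisfy Assumption~\ref{ass-net}.
\end{proposition}

\subsection{Lower Bound}

Let $\nu$ be the smallest multiple of $m$ with $\nu\ge2R+2$. A \emph{chain} is a directed path of $\nu$ nodes whose vectors $\B h_i$ are the coordinate vectors $\B e_1,\dots,\B e_m$, repeated in this order. The network $\mathcal G_n$ consists of chains $\mathcal S_0,\dots,\mathcal S_{n+1}$ and $\mathcal T_1,\dots,\mathcal T_{n+1}$, joined as follows.
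\begin{itemize}
\item For $1\le a\le n+1$, the last nodes of $\mathcal S_{a-1}$ and $\mathcal T_a$ send to the first node of $\mathcal S_a$, which we call the $a$-th \emph{merge node}.
\item The last node of $\mathcal S_{n+1}$, which we call the \emph{hub}, sends to the first nodes of $\mathcal S_0,\mathcal T_1,\dots,\mathcal T_{n+1}$.
\end{itemize}
Without the edges leaving the hub, the picture is
\[
\begin{array}{ccccccccc}
&&\mathcal T_1&&\mathcal T_2&&&&\mathcal T_{n+1}\\
&&\downarrow&&\downarrow&&&&\downarrow\\
\mathcal S_0&\to&\mathcal S_1&\to&\mathcal S_2&\to&\cdots&\to&\mathcal S_{n+1}.
\end{array}
\]
This network satisfies Assumption~\ref{ass-net} and is perfectly conditioned:
\[
N=(2n+3)\nu,\qquad \B H^\top\B H=(N/m)\,\B I .
\]

For $1\le a\le n$, \emph{cell} $a$ consists of the last node of $\mathcal S_{a-1}$, all of $\mathcal T_a$, and all of $\mathcal S_a$ except its last node. Every cell has the same matrix of rows $\B H_c$, and $\B H_c^\top\B H_c=(2\nu/m)\B I$. Let $\B z^{(a)}$ be the data in cell $a$, and let $\B x^{(a)}(t)=\B K^{(a)}(t)\B z$ be the estimate of the $a$-th merge node.

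For any signal $\B r(t)$ of the protocol, define
\begin{equation}\label{abel}
\hat{\B r}(s)=s\sum_{t\ge0}(1+s)^{-t-1}\B r(t).
\end{equation}
The series converges for large $s$ to a rational function, which we also denote by $\hat{\B r}$. If $\B r(t)$ is bounded, then \eqref{abel} holds for all $s>0$ by analytic continuation. It is then a weighted average of the values $\B r(t)$, in which each individual weight tends to zero with $s$. In particular, $\B r(t)\to\B r_\infty$ implies $\hat{\B r}(s)\to\B r_\infty$ as $s\downarrow0$.

Define the polynomials
\[
u_0=0,\qquad u_a(\theta)=1+\theta+\dots+\theta^{a-1},\qquad \Lambda_a(\theta)=\theta^{a-1}+u_a(\theta)\quad(a\ge1).
\]
The next lemma, proved in Appendix~\ref{app-structure}, contains everything that the lower bounds use about a protocol.

\begin{lemma}\label{lem-structure}
Run a protocol of width $w$ satisfying Assumption~\ref{ass-local} on $\mathcal G_n$. For all but finitely many $s>0$ there are real matrices $\B F,\bm\Psi$ of size $w\times w$, $\B G$ of size $w\times2\nu$ and $\B O$ of size $m\times w$ with the following property. If $1\le a\le n$ and $\B z$ is supported on cells $a+1,\dots,n$, then
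\begin{equation}\label{structure}
\hat{\B x}^{(a)}(s)=\B O\,\Lambda_a(\B F)\,\bm\Psi\sum_{b=1}^n\B F^{n-b}\B G\B z^{(b)} .
\end{equation}
\end{lemma}

For an exact solver, the limit of \eqref{structure} can depend neither on the observing node $a$ nor on the cell $b$ in which the data are placed. Roughly speaking, the first requirement forces $m$ eigenvalues of $\B F$ to $1/2$, and the second forces $m$ eigenvalues to $1$. Appendix~\ref{app-exact} makes this precise and proves the following theorem.

\begin{thm}\label{thm-exact}
Let Assumption~\ref{ass-local} hold. If a protocol \eqref{protocol} is exact on the network $\mathcal G_{2m+1}$, which has $(4m+5)\nu$ nodes, then
\[
d\ge2m\qquad\text{and}\qquad k\ge2m .
\]
\end{thm}

Assumption~\ref{ass-local} makes a node treat in-neighbors of equal type alike. For exact solvers this can be relaxed, at the price of an exponentially larger network. The proof is in Appendix~\ref{app-ports}.

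\begin{proposition}\label{prop-ports}
Let each node $i$ number its incoming edges $1,\dots,d_i^{\rm in}$. Relax Assumption~\ref{ass-local} so that $\B B_{ij}$ and $\B E_{ij}$ may also depend on the number of the edge from $j$. There is a network with $(2^{2m+3}-1)\nu$ nodes, satisfying Assumption~\ref{ass-net}, on which every exact protocol has $w\ge2m$, whatever the numbering.
\end{proposition}

\begin{remark}
The finite-time mechanism of \citet{Yang20} does not avoid Theorem~\ref{thm-exact}, even if it is applied to a divergent iteration. For a component $x(t)$ of an estimate, the mechanism seeks a polynomial $\beta(\theta)=\sum_l\beta_l\theta^l$ with $\beta(1)\ne0$ such that $\sum_l\beta_lx(t+l)$ is a constant $c$, and it returns $c/\beta(1)$. Transforming this identity gives $\beta(1+s)\hat x(s)=c+O(s)$. The returned value is therefore $\lim_{s\to0}\hat x(s)$. The proof of Theorem~\ref{thm-exact} uses exactness only through this limit.
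\end{remark}

\section{Approximate Solvers}\label{sec-approx}

Theorem~\ref{thm-exact} leaves open whether a narrower protocol can be almost exact. An obvious candidate runs \eqref{pushpull} on the first $\lfloor w/2\rfloor$ columns of $\B H$ and sets the other unknowns to zero. The next theorem, proved in Appendix~\ref{app-approx}, shows that nothing is asymptotically better in the worst case.

\begin{thm}\label{thm-approx}
There is an absolute constant $c_0$ with the following property. Let $w=\min\{d,k\}<2m$ and $1\le p\le\infty$, and consider protocols \eqref{protocol} with these values of $d$ and $k$ that satisfy Assumption~\ref{ass-local}.
\begin{enumerate}
\item[(i)] If $0<\varepsilon<1$ and $n\ge c_0m^8\varepsilon^{-4}$, then on $\mathcal G_n$ every such protocol has
\[
\mathcal E_p\ge(1-\varepsilon)\big(m-\lfloor w/2\rfloor\big)^{1/p}.
\]
\item[(ii)] For every $N$, one such protocol has $\mathcal E_p=(m-\lfloor w/2\rfloor)^{1/p}$ on all networks with at most $N$ nodes that satisfy Assumption~\ref{ass-net}.
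\end{enumerate}
Consequently, for every fixed $R$, with the supremum taken over the networks in (ii),
\[
\lim_{N\to\infty}\ \inf_{\rm protocols}\ \sup_{\rm networks}\ \mathcal E_p=\big(m-\lfloor w/2\rfloor\big)^{1/p}.
\]
\end{thm}

\begin{remark}
For $p=2$, each pair of scalars removes one unit of mean excess residual, and an unpaired scalar removes none. For $p=\infty$, the minimax error is $0$ at width $2m$, while at width $2m-1$ it tends to $1$, the error of the estimate zero. Part (i) does not assume that the estimates converge. We have not optimized the required size of $n$.
\end{remark}

\begin{remark}
The two lower bounds on $\mathcal G_n$ use only that all chains carry the same equations and that their Gram matrix is a positive multiple of $\B I$. The proofs therefore also apply when node $i$ holds the $m$ equations $\B y=\B z_i$, that is, to averaging vectors in $\R^m$. Gradients and proximal maps of the costs $\frac12\|\B y-\B z_i\|^2$ are linear in $(\B y,\B z_i)$. The bounds thus cover linear time-invariant gradient and proximal methods for smooth strongly convex costs, with one communication round per iteration and coefficients as in Assumption~\ref{ass-local}.
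\end{remark}

\begin{remark}
We make no claim about nonlinear or time-varying protocols, or about nodes with identifiers. For instance, DEXTRA \citep{Xi17} broadcasts $m+1$ scalars and converges under its own hypotheses, but it divides by a time-varying push-sum weight and so is not of the form \eqref{protocol}.
\end{remark}

\section{Examples}\label{sec-examples}

\noindent\textbf{Example 1.} Take $m=1$ and $R=0$. The network $\mathcal G_3$ has $18$ nodes, and the task is to compute the mean of the $z_i$. For $w=1$, the matrix $\B F$ is a scalar $F$. Put nonzero constant data in cell $3$ only. By \eqref{structure}, the transformed estimates of the first two merge nodes are in the ratio $2:(2F+1)$, so exactness requires $F\to1/2$ as $s\downarrow0$. Now move the same data to cell $2$. The mean is unchanged, while the transformed estimate of the first merge node is multiplied by $F$. Exactness therefore also requires $F\to1$.

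\medskip
\noindent\textbf{Example 2.} Consider \eqref{pushpull} at $s=0$, with zero data on a chain. Let $(\bar{\B x},\bar{\B v})$ be the sum of the transformed messages that a node receives. A node with one incoming and one outgoing edge sends $(\bar{\B x}-2\alpha\bar{\B v},\ \bar{\B v})$. A merge node sends $(\frac12\bar{\B x}-\frac32\alpha\bar{\B v},\ \bar{\B v})$. Composing these maps along the chain gives, in message coordinates,
\[
\B F=\begin{bmatrix}\frac12\B I&-(2\nu-\frac12)\alpha\B I\\ \B0&\B I\end{bmatrix}.
\]
The spectrum consists of exactly the $2m$ eigenvalues that the lower bound demands.

\section{Conclusions}\label{sec-conclusion}

On anonymous directed networks, linear time-invariant least squares solvers with local coefficients need two scalars per unknown, both in memory and in messages. The solver of \citet{Yang20} meets this requirement with equality. Below it, the asymptotically best worst-case strategy is to discard unknowns. It remains open how fast the minimax error approaches its limit, and whether Theorem~\ref{thm-approx} holds when incoming edges are numbered.

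\appendix

\section{Useful Lemmas}

The first lemma is a limiting form of a standard fact about partial realizations. It does not assume that the matrices stay bounded.

\begin{lemma}\label{lem-realization}
Let $\B F_l$, $\B O_l$ and $\B V_l$ be sequences of matrices of sizes $w\times w$, $m\times w$ and $w\times m$. Suppose that $\B O_l\B F_l^i\B V_l\to\beta^i\B Y$ for $0\le i\le w$, where $\beta\ne0$ and $\B Y$ is invertible. Suppose also that scalar multiples $\pi_l$ of $\det(\B I-\theta\B F_l)$ converge coefficientwise to a polynomial $\pi$. Then $(1-\beta\theta)^m$ divides $\pi$.
\end{lemma}

\begin{proof}
The case $i=0$ gives $w\ge m$. By the Schur complement formula, as formal power series,
\[
\det(\B I-\theta\B F_l)\,\det\Big(\sum_{i\ge0}\theta^i\B O_l\B F_l^i\B V_l\Big)
=\det\begin{bmatrix}\B I-\theta\B F_l&\B V_l\\-\B O_l&\B0\end{bmatrix}.
\]
Every nonzero term in the expansion of the right side uses exactly $w-m$ entries of the upper left block. Hence the coefficients of $\theta^{w-m+1},\dots,\theta^w$ vanish. After scaling and passing to the limit in these coefficients, we obtain
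\[
\pi(\theta)(1-\beta\theta)^{-m}=f(\theta)+O(\theta^{w+1})
\]
for a polynomial $f$ of degree at most $w-m$. The polynomial $\pi-(1-\beta\theta)^mf$ has degree at most $w$ and is $O(\theta^{w+1})$, so it is zero.
\end{proof}

The next two lemmas construct polynomials with prescribed zeros. They play the role of Markov and Bernstein inequalities for exponential sums \citep[see][]{Borwein95}. In both, $\Sigma$ is a multiset of at most $w$ complex numbers that is invariant under conjugation, and ``vanishes on $\Sigma$'' includes multiplicities.

\begin{lemma}\label{lem-far}
Let $T\ge1$ be an integer, and suppose that $|\lambda-1|\ge1/T$ for all $\lambda\in\Sigma$. There is a real polynomial $f$ of degree at most $9w^2T$ that vanishes on $\Sigma$ and satisfies $f(1)=1$ and $|f(\theta)|\le3$ for $|\theta|=1$.
\end{lemma}

\begin{proof}
For $\lambda\in\Sigma$, let $M$ be the least positive integer with $|\lambda^M-1|\ge1/2$. Such an integer exists and $M\le T$. Otherwise $\operatorname{Re}\lambda^i>1/2$ for $0\le i\le T$, and then $|\lambda^T-1|=|\lambda-1|\,|u_T(\lambda)|\ge1/2$, a contradiction. Put
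\[
f_\lambda(\theta)=\frac{\theta^M-\lambda^M}{1-\lambda^M}\Big(\frac{1+\theta^M}{2}\Big)^{8w}.
\]
This polynomial has degree at most $9wT$, vanishes at $\lambda$, and equals $1$ at $1$. For $|\theta|=1$ and $v=|1-\theta^M|$,
\[
|f_\lambda(\theta)|\le(1+2v)(1-v^2/4)^{4w}\le\exp(2v-wv^2)\le\exp(1/w).
\]
Take $f=\prod_{\lambda\in\Sigma}f_\lambda$. It is real because conjugate points give conjugate factors.
\end{proof}

\begin{lemma}\label{lem-near}
Let $J\ge2$ be an integer, and suppose that $|\lambda-1|\le1/(24w^2J)$ for all $\lambda\in\Sigma$. There is a real polynomial $f$ of degree less than $3w^2J$ that vanishes on $\Sigma$ and satisfies $|\theta-1|\,|1-f(\theta)|\le9w/J$ for $|\theta|=1$.
\end{lemma}

\begin{proof}
Put $\rho=1-1/J$, $M=3wJ$, and
\[
g_0(\theta)=\frac{1-\rho}{1-\rho\theta},\qquad
g(\theta)=(1-\rho)\sum_{i=0}^{M-1}(\rho\theta)^i=g_0(\theta)\big(1-(\rho\theta)^M\big).
\]
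On the unit circle, $|1-\rho\theta|^2=(1-\rho)^2+\rho|1-\theta|^2$. Therefore
\[
|g_0|\le1,\qquad|1-g_0|\le1,\qquad|\theta-1|\,|g_0|\le\sqrt2/J .
\]
We have $\rho^M\le\exp(-3w)\le1/(8w)$. For $\lambda\in\Sigma$ and $0\le i<M$, we have $|\lambda^i-1|\le\exp(1/(8w))-1\le1/(4w)$. Hence $|g(\lambda)-1|\le3/(8w)$. It follows that, on the unit circle, $g(\theta)/g(\lambda)=g_0(\theta)(1+\delta)$ with $|\delta|\le1/w$.

The polynomial $f_\lambda=1-g/g(\lambda)$ has degree less than $M$ and vanishes at $\lambda$. On the unit circle it satisfies
\[
|f_\lambda|\le1+1/w,\qquad|\theta-1|\,|1-f_\lambda|\le3/J.
\]
The product $f=\prod_{\lambda\in\Sigma}f_\lambda$ is real. Telescoping gives $|1-f|\le(1+1/w)^w\sum_\lambda|1-f_\lambda|$, and the claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop-upper}}\label{app-upper}

Under Assumption~\ref{ass-net}, Lemma~2 and Proposition~2 of \citet{Yang20} state that $1$ is a semisimple eigenvalue of the iteration matrix of \eqref{pushpull}, and that all estimates converge to $\B y^*$ if every other eigenvalue has modulus less than one. There are finitely many graphs with at most $N$ nodes. It is therefore enough to fix a graph, say with $N$ nodes, and to verify this condition for all $\alpha$ below a threshold independent of $\B H$.

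Let $\B P=[p_{ij}]$, $\B Q=[q_{ij}]$ and $\tilde{\B H}=\diag(\B h_1\B h_1^\top,\dots,\B h_N\B h_N^\top)$. The matrices $\B P$ and $\B Q^\top$ are primitive and row stochastic. Hence
\[
\B W(\lambda):=(\lambda-1)(\lambda\B I-\B P)^{-1}(\lambda\B I-\B Q)^{-1}
=\frac{\gamma\,\B1\B1^\top}{\lambda-1}+\B W_0(\lambda).
\]
Here $\gamma\in(0,1]$ is the inner product of the two stationary distributions, and $\|\B W_0(\lambda)\|$ is bounded on $|\lambda|\ge1$ by a constant $c_{\mathcal G}$.

Let $(\B x,\B v)$ be an eigenvector with eigenvalue $\lambda\ne1$, $|\lambda|\ge1$, and put $\B r=\tilde{\B H}\B x$. Then
\[
\big((\lambda\B I-\B P)\otimes\B I\big)\B x=-\alpha\B v,\qquad
\big((\lambda\B I-\B Q)\otimes\B I\big)\B v=(\lambda-1)\B r,
\]
so $\B x=-\alpha(\B W(\lambda)\otimes\B I)\B r$. Since $\B0\preceq\tilde{\B H}\preceq\B I$ and $\operatorname{Re}\frac1{\lambda-1}\ge-\frac12$,
\[
\|\B r\|^2\le\operatorname{Re}(\B r^*\B x)\le\alpha\,(N/2+c_{\mathcal G})\|\B r\|^2 .
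\]
For $\alpha<1/(N/2+c_{\mathcal G})$ this forces $\B r=\B0$. Then $\B x=\B v=\B0$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem-structure}}\label{app-structure}

\noindent\textbf{Types.} Call the merge nodes and the hub \emph{junctions}. Distinct junctions are at distance at least $\nu-1>2R$, so a ball of radius $R$ contains at most one of them. A ball without a junction is a segment of a chain, and is determined by the position of its center. A ball with a junction lies within distance $2R$ of that junction.

The labeled balls of radius $2R$ around the merge nodes are all isomorphic, and each has an automorphism that exchanges its two incoming branches. The ball of radius $2R$ around the hub has automorphisms that permute its outgoing branches arbitrarily. Consequently:
\begin{enumerate}
\item[(a)] nodes in the same position of $\mathcal S_0,\mathcal T_1,\dots,\mathcal T_{n+1}$ have the same type;
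\item[(b)] nodes in the same position of $\mathcal S_1,\dots,\mathcal S_n$ have the same type;
\item[(c)] the last nodes of all chains except $\mathcal S_{n+1}$ have the same type.
\end{enumerate}

\noindent\textbf{One cell.} The transform \eqref{abel} fixes constant signals and maps $\B r(t+1)$ to $(1+s)\hat{\B r}-s\B r(0)$. With $\bm\Theta_i=((1+s)\B I-\B A_i)^{-1}$, we obtain the identity of rational functions
\[
\hat{\bm\xi}_i=\bm\Theta_i\Big(\sum_{j\in\mathcal N_i}\B B_{ij}\hat{\bm\mu}_j+(\B b_i^1+s\B b_i^0)z_i\Big).
\]
The nodes in (c) share one $k\times d$ matrix $\B C_i$. Factor it as $\B U\B U'$ with inner dimension $w$. For these nodes,
\[
\hat{\bm\mu}_i=\B U\bm\omega_i+\B b(s)z_i,\qquad
\bm\omega_i:=\B U'\bm\Theta_i\sum_{j\in\mathcal N_i}\B B_{ij}\hat{\bm\mu}_j ,
\]
with a common vector $\B b(s)$. Write $\bm\omega^{(a)}$ for $\bm\omega_i$ at the last node of $\mathcal S_a$, $0\le a\le n$.

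Suppose that $\B z$ vanishes outside the cells. By (a), the hub's message makes the same contribution $\bm\varphi$ to $\bm\omega_i$ at the last node of each of $\mathcal S_0,\mathcal T_1,\dots,\mathcal T_{n+1}$. The remaining contribution is a common linear function of the data at the other nodes of that chain. In particular, $\bm\omega^{(0)}=\bm\varphi$.

By (c), a merge node applies the same matrices to its two incoming messages, so only their sum matters. Propagating this sum along $\mathcal S_a$ and using (b), we obtain
\begin{equation}\label{cell}
\begin{aligned}
\bm\omega^{(a)}&=\B F(\bm\omega^{(a-1)}+\bm\varphi)+\B G\B z^{(a)},\\
\hat{\B x}^{(a)}&=\B O(\bm\omega^{(a-1)}+\bm\varphi)+\B O'\B z^{(a)}
\end{aligned}
\end{equation}
for $1\le a\le n$. The matrices are rational in $s$ and independent of $a$. Propagating through $\mathcal S_{n+1}$ and then through a chain fed by the hub gives $\bm\varphi=\bm\Gamma(\bm\omega^{(n)}+\bm\varphi)$ for a rational matrix $\bm\Gamma$. Both $\B F$ and $\bm\Gamma$ are products of constant matrices and matrices $\bm\Theta_i$, so they tend to zero as $s\to\infty$.

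\medskip
\noindent\textbf{Closing the loop.} Induction on \eqref{cell} gives
\[
\bm\omega^{(a)}+\bm\varphi=\Lambda_{a+1}(\B F)\bm\varphi+\sum_{b=1}^a\B F^{a-b}\B G\B z^{(b)},\qquad0\le a\le n .
\]
The rational matrix $\B I-\bm\Gamma\Lambda_{n+1}(\B F)$ tends to $\B I$ as $s\to\infty$, so it has a rational inverse. Therefore
\[
\bm\varphi=\bm\Psi\sum_{b=1}^n\B F^{n-b}\B G\B z^{(b)},\qquad
\bm\Psi=\big(\B I-\bm\Gamma\Lambda_{n+1}(\B F)\big)^{-1}\bm\Gamma .
\]
If the data in cells $1,\dots,a$ vanish, then $\hat{\B x}^{(a)}=\B O\Lambda_a(\B F)\bm\varphi$. Evaluating at any $s>0$ that is not a pole of the matrices involved gives \eqref{structure}. \qed

\section{Proof of Theorem~\ref{thm-exact}}\label{app-exact}

Let $n=2m+1$, and suppose that $w\le2m-1=n-2$. If $\B z$ equals $\B H_c\B y$ on one cell and vanishes elsewhere, then $\B y^*=\gamma\B y$ with $\gamma=2/(2n+3)$, whichever cell is used. By exactness, every transformed estimate tends to $\gamma\B y$ as $s\downarrow0$.

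First use cell $n$ and vary the observing node. With $\B V=\bm\Psi\B G\B H_c$, Lemma~\ref{lem-structure} gives $\B O\Lambda_a(\B F)\B V\to\gamma\B I$ for $1\le a\le n-1$. Since $\Lambda_1=2$ and $\Lambda_{a+1}-\Lambda_a=2\theta^a-\theta^{a-1}$, it follows that
\begin{equation}\label{pull}
\B O\B F^i\B V\to2^{-i}(\gamma/2)\B I,\qquad0\le i\le n-2 .
\end{equation}
Next observe at the first merge node and use cell $n-i$. This gives
\begin{equation}\label{push}
(\B O\bm\Psi)\B F^i(\B G\B H_c)\to(\gamma/2)\B I,\qquad0\le i\le n-2 .
\end{equation}

Scale $\det(\B I-\theta\B F)$ so that its coefficient vector has unit length. Along some sequence $s\downarrow0$, the scaled polynomials converge to a nonzero polynomial $\pi$ of degree at most $w$. Lemma~\ref{lem-realization}, applied to \eqref{pull} and to \eqref{push}, shows that both $(1-\theta/2)^m$ and $(1-\theta)^m$ divide $\pi$. These are coprime, so $\deg\pi\ge2m$, a contradiction. \qed

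\section{Proof of Proposition~\ref{prop-ports}}\label{app-ports}

Let $n=2m+1$, and suppose that $w\le n-2$. Arrange chains as the vertices of a complete binary tree with levels $0,\dots,n+1$, where level $a$ has $2^{n+1-a}$ chains. The first node of each chain of level $a\ge1$ receives from the last nodes of its two children. The last node of the root is the hub, and it sends to the first node of every chain of level $0$.

As in Appendix~\ref{app-structure}, nodes in the same position have the same type within level $0$, and also across levels $1,\dots,n$. All last nodes other than the hub have the same type.

Use data that depend only on level and position. By induction on time, nodes with the same level and position have the same trajectory. Indeed, each merge node receives equal messages on edges $1$ and $2$, so the numbering has no effect.

Let cell $a$ consist of the last nodes of level $a-1$ and all nodes of level $a$ other than its last nodes. Let $\B z^{(a)}$ list the data of that cell once per position. For data supported on cells $1,\dots,n$, the derivation of \eqref{cell} now gives
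\[
\bm\omega^{(a)}=\B F\bm\omega^{(a-1)}+\B G\B z^{(a)},\qquad
\hat{\B x}^{(a)}=\B O\bm\omega^{(a-1)}+\B O'\B z^{(a)},\qquad
\bm\omega^{(0)}=\bm\Gamma\bm\omega^{(n)} .
\]
Thus \eqref{structure} holds with $\B F^{a-1}$ in place of $\Lambda_a(\B F)$ and with $\bm\Psi=(\B I-\bm\Gamma\B F^n)^{-1}\bm\Gamma$.

The Gram matrix of the rows in cell $n-i$ is $2^i$ times that of cell $n$, which is positive definite. Data equal to $\B H\B y$ on cell $n-i$ and zero elsewhere therefore have least squares solution $2^i\B Y\B y$, for a fixed invertible $\B Y$. Let $\B H_c$ list the rows of a cell once per position. The two choices of data in Appendix~\ref{app-exact} give
\[
\B O\B F^i(\bm\Psi\B G\B H_c)\to\B Y,\qquad
(\B O\bm\Psi)\B F^i(\B G\B H_c)\to2^i\B Y,\qquad0\le i\le n-2 .
\]
By Lemma~\ref{lem-realization}, $(1-\theta)^m(1-2\theta)^m$ divides a nonzero polynomial of degree at most $w$, a contradiction. \qed

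\section{Proof of Theorem~\ref{thm-approx}}\label{app-approx}

Put $r=\lfloor w/2\rfloor<m$.

\medskip
\noindent\textbf{Upper bound.} Run \eqref{pushpull} on the first $r$ columns of $\B H$, with the step-size from Proposition~\ref{prop-upper}. Pad the state, message and estimate with zeros. If $r=0$, output zero. Then $\B H\B K_i(t)$ tends to the orthogonal projector onto the span of those columns. Its difference from $\B H\B H^\dagger$ is, up to sign, an orthogonal projector of rank $m-r$. This proves (ii).

\medskip
\noindent\textbf{Lower bound.} We may assume that $\mathcal E_p<\infty$, so all $\B K_i(t)$ are bounded. Set
\[
\eta=\varepsilon/4,\qquad J=\lceil(32w^2/\eta)^2\rceil,\qquad T=24w^2J,\qquad L=9w^2T .
\]
Since $w<2m$, a sufficiently large absolute constant $c_0$ ensures that $n\ge28L/\eta^2$. Write $\sigma=\sqrt{N/m}$, so that $\B H/\sigma$ has orthonormal columns.

Fix $s>0$ for which Lemma~\ref{lem-structure} holds. We claim that there are a matrix $\B Z\in\R^{N\times m}$ and real numbers $c_1,\dots,c_n$ such that
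\begin{equation}\label{claim}
\|\B Z-\B H\|\le\eta\sigma,\qquad\sum_a|c_a|\le\eta,\qquad
\rank\Big(\hat{\B K}^{(1)}\B Z-\sum_ac_a\hat{\B K}^{(a)}\B Z\Big)\le r .
\end{equation}
Call an eigenvalue $\lambda$ of $\B F$ \emph{near} if $|\lambda-1|<1/T$, and \emph{far} otherwise. Counting algebraic multiplicities, one of the two groups has at most $r$ members.

\medskip
\noindent\emph{Case 1: at most $r$ eigenvalues are near.} Apply Lemma~\ref{lem-far} to the far eigenvalues to obtain $f$, and put
\[
\psi(\theta)=f(\theta)\,u_{n-L-1}(\theta)=\sum_{i=0}^{n-2}\psi_i\theta^i .
\]
The matrix $\psi(\B F)$ annihilates the generalized eigenspaces of the far eigenvalues, so its rank is at most $r$.

Since $\deg f\le L$ and $f(1)=1$, we have
\[
\psi_i=1\quad(L\le i\le n-L-2),\qquad\psi_{n-L-1+j}=1-\psi_j\quad(0\le j<L).
\]
The numbers $\psi_0,\dots,\psi_{L-1}$ are also the first $L$ coefficients of $fu_L$. Parseval's identity and the bound $|f|\le3$ give $\sum_{j<L}\psi_j^2\le9L$. Hence
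\[
\sum_{i=0}^{n-2}(\psi_i-1)^2\le(3\sqrt L+\sqrt L)^2+9L=25L .
\]

Let $\B Z$ equal $\psi_i\B H_c$ on cell $n-i$ for $0\le i\le n-2$, and zero elsewhere. The rows of $\B H$ outside cells $2,\dots,n$ have Gram matrix $(5\nu/m)\B I$. Therefore
\[
\frac{\|\B Z-\B H\|^2}{\sigma^2}\le\frac{50L+5}{2n+3}\le\frac{28L}{n}\le\eta^2 .
\]
By \eqref{structure}, $\hat{\B K}^{(1)}\B Z=2\B O\bm\Psi\psi(\B F)\B G\B H_c$. Thus \eqref{claim} holds with all $c_a=0$.

\medskip
\noindent\emph{Case 2: at most $r$ eigenvalues are far.} Apply Lemma~\ref{lem-near} to the near eigenvalues to obtain $f$, so that $\rank f(\B F)\le r$. Put $\ell=3w^2J\le L$, and write
\[
(\theta-1)(1-f(\theta))=\sum_{a=0}^{\ell}\kappa_a\theta^a .
\]
The $\kappa_a$ sum to zero, so $1-f=\sum_{a=1}^\ell\kappa_au_a$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_{a=1}^\ell|\kappa_a|\le\frac{9w\sqrt\ell}{J}\le\frac{16w^2}{\sqrt J}\le\frac\eta2 .
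\]
Since $u_a=(\Lambda_a+u_{a-1})/2$ and $u_0=0$, each $u_a$ is a combination of $\Lambda_1,\dots,\Lambda_a$ with nonnegative coefficients of sum at most one. It follows that
\[
2(1-f)=\sum_{a=1}^\ell c_a\Lambda_a\qquad\text{with}\qquad\sum_{a=1}^\ell|c_a|\le\eta .
\]
Set $c_a=0$ for $a>\ell$.

Let $\B Z$ equal $\B H_c$ on cells $\ell+1,\dots,n$, and zero elsewhere. Then $\|\B Z-\B H\|^2/\sigma^2=(2\ell+3)/(2n+3)\le\eta^2$. By \eqref{structure}, there is one matrix $\B V$ such that $\hat{\B K}^{(a)}\B Z=\B O\Lambda_a(\B F)\B V$ for all $a\le\ell$. Since $\Lambda_1=2$,
\[
\hat{\B K}^{(1)}\B Z-\sum_ac_a\hat{\B K}^{(a)}\B Z=2\B Of(\B F)\B V .
\]
This proves \eqref{claim} in the second case.

\medskip
\noindent\emph{From rank to error.} We finish with the usual low-rank approximation argument. Put
\[
e(s)=\max_a\ \sigma\big\|\hat{\B K}^{(a)}(s)-\B H^\dagger\big\|_p,\qquad
\bm\Delta_a=\big(\hat{\B K}^{(a)}-\B H^\dagger\big)\B Z .
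\]
The first inequality in \eqref{claim} gives $\|\bm\Delta_a\|_p\le(1+\eta)e(s)$ and $\|\B H^\dagger\B Z-\B I\|\le\eta$. Choose an orthogonal projector $\bm\Pi$ on $\R^m$ of rank $m-r$ that annihilates the range of the matrix whose rank is bounded in \eqref{claim}. Then
\[
\Big(1-\sum_ac_a\Big)\bm\Pi\B H^\dagger\B Z=\bm\Pi\Big(\sum_ac_a\bm\Delta_a-\bm\Delta_1\Big).
\]
Taking Schatten norms gives $(1-\eta)^2(m-r)^{1/p}\le(1+\eta)^2e(s)$. Hence
\[
e(s)\ge(1-4\eta)(m-r)^{1/p}
\]
for all but finitely many $s>0$.

Finally, $\hat{\B K}^{(a)}(s)$ is a weighted average of the bounded sequence $\B K^{(a)}(t)$, and each weight tends to zero with $s$. By convexity of the norm, $\limsup_{s\downarrow0}e(s)\le\mathcal E_p$. This proves (i). The limit formula follows from (i) and (ii), because $\mathcal G_n$ is among the admissible networks as soon as $N\ge(2n+3)\nu$. \qed

\end{document}
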